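# On the Limitations of Higher-Order Neurons on Curves: A Random Walk Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real polynomial in two variables with $t$ monomials is shown to have at most $2t-2$ zeros on each branch of a simple Harnack curve of any degree, unless it vanishes on the curve. This is sharp, whereas the general bound for algebraic curves is cubic in $t$. For real exponents, the same bound holds on ellipses and on no other smooth closed convex curve of positive curvature. It follows that higher-order neurons with $k$ monomials have Vapnik-Chervonenkis (VC) dimension exactly $2k+1$ on every Harnack oval, as do Gaussian radial basis function (RBF) networks with $k$ units on every circle. Hence, Schmitt's lower bound $nk+1$ for inputs on a hypersphere in $\mathbb{R}^n$ is exact for $n=2$. For $n\ge3$, the VC dimension on the hypersphere is shown to be superlinear in $k$. The upper bounds are obtained by letting the coefficients travel as signed masses through a planar graph.

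## 1 Introduction

A higher-order neuron computes a polynomial with a prescribed number of monomials and unrestricted exponents. In one variable, Descartes' rule of signs tells how often such a polynomial can change sign, and thereby limits the Vapnik-Chervonenkis (VC) dimension of the neuron. In several variables, much less is known. For $k$ monomials in $n$ variables, the method of Karpinski and Macintyre (1997) gives the upper bound $O(n^2k^4)$.

Schmitt (2005) obtained the lower bound $nk+1$ by a detour through Gaussian radial basis function (RBF) networks. He places the points on a hypersphere, where a Gaussian is a monomial in exponential coordinates, and makes the units so narrow that each acts as a ball. We ask whether anything is lost in the second step. Can wide units that overlap and cancel shatter more points of a hypersphere than narrow ones? A count of parameters suggests that they can: On a circle, the network has $3k+1$ parameters, while the construction shatters only $2k+1$ points.

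We show that nothing is lost for $n=2$. On a circle, the VC dimension is exactly $2k+1$. For every $n\ge3$, on the other hand, the VC dimension on the hypersphere is $\Omega(k\log\log k)$.

The exact result raises the question on which other curves cancellation is useless. Our main contribution is a large family of such curves for higher-order neurons: the simple Harnack curves, which exist in every degree $d$ and have the largest possible number of ovals. We prove that a polynomial with $t$ monomials has at most $2t-2$ isolated zeros on each branch of such a curve, and therefore at most $(d+1)(d+2)(t-1)$ on the real curve off the axes. For real exponents we obtain a complete answer among smooth closed convex curves of positive curvature: The bound $2t-2$ holds for all $t$ if and only if the curve is an ellipse.

The closest earlier result is due to Avendaño (2009), who showed that a polynomial with $t$ monomials has at most $6t-4$ isolated zeros on a line. This is the case $d=1$ of our bound, with the two points on the axes added. He also observed that his bound fails for real exponents. For arbitrary curves of degree $d$, Koiran et al. (2015a) established the bound $O(d^3t+d^2t^3)$ by means of Wronskians. The Wronskian estimate of Koiran et al. (2015b) likewise gives $O(t^3)$ on a circle.

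Linear bounds are also known for some related families of functions on the line. Kalai et al. (2010) used the heat equation to show that a combination of $t$ Gaussians with different variances has at most $2t-2$ zeros. Duan (2026) and Binyamini et al. (2026) recently obtained linear bounds for potentials of point charges, which are sums of powers of positive quadratic polynomials. In a rational parametrization of the circle, $(1-\boldsymbol b\cdot\boldsymbol p/N)^{-N}$ is such a power up to a common factor, and it tends to $\exp(\boldsymbol b\cdot\boldsymbol p)$. Our upper bound for ellipses should therefore be regarded as a limiting case of that line of work, which we reach by another route. To our knowledge, the bound for Harnack curves and the characterization of ellipses are new.

Our approach represents a curve by a periodic random walk, so that the points of the curve correspond to the directions in which the walk can escape. This correspondence goes back to Ney and Spitzer (1966). We place the coefficients of the polynomial at their exponent vectors and let the walk carry them outward. If the underlying graph is planar, positive and negative mass cannot pass each other. That planarity restricts sign changes is the principle behind the total positivity results of Karlin and McGregor (1959) and Fomin (2001). To find a planar walk for a Harnack curve, we combine a theorem of Kenyon and Okounkov (2006) with a version of the T-graph construction of Kenyon and Sheffield (2004).

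Section 2 fixes the terminology. In Section 3 we study planar walks and construct them for Harnack curves. The bounds on zeros and the exact VC dimensions are derived in Section 4. Section 5 treats other curves and spheres of higher dimension.

## 2 Definitions

A *higher-order neuron with $k$ monomials* computes the polynomials that consist of a real constant, the *bias*, and $k$ monomials with real coefficients and nonnegative integer exponents. A *Gaussian RBF network with $k$ units* computes the functions

$$w_0+\sum_{i=1}^k w_i\exp\left(-\frac{\|\boldsymbol p-\boldsymbol c_i\|^2}{\sigma_i^2}\right).$$

It has *uniform width* if all $\sigma_i$ are equal. A class of functions *shatters* a finite set if each of its subsets consists of exactly those points at which some member of the class is nonnegative. The *VC dimension on a set $C$* is the largest cardinality of a shattered subset of $C$.

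An *exponential sum with $t$ terms*, where $t\ge1$, is a function

$$F(\boldsymbol p)=\sum_{i=1}^t a_i\exp(\boldsymbol b_i\cdot\boldsymbol p)\tag{1}$$

with nonzero real coefficients $a_i$ and distinct real vectors $\boldsymbol b_i$. It is *integral* if all $\boldsymbol b_i$ have integer components. On an open quadrant, in the *logarithmic coordinates* $\boldsymbol p=(\ln|x_1|,\ln|x_2|)$, a polynomial with $t$ monomials is an integral exponential sum with $t$ terms. On a circle or hypersphere, $\|\boldsymbol p-\boldsymbol c\|^2$ agrees with an affine function of $\boldsymbol p$. An RBF network with $k$ units therefore computes there an exponential sum with at most $k+1$ terms, or zero.

We say that $F$ *alternates on $l$ points* of a curve if there are points $\boldsymbol p_1,\dots,\boldsymbol p_l$, in this order along the curve, with $F(\boldsymbol p_j)F(\boldsymbol p_{j+1})<0$ for all $j<l$. A closed curve is traversed only once.

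A *simple Harnack curve of degree $d$* is a nonsingular real projective plane curve of degree $d$ with two properties (see Mikhalkin, 2000). It has $(d-1)(d-2)/2+1$ real components. Further, one component contains three disjoint arcs that meet the $x_1$-axis, the $x_2$-axis, and the line at infinity, respectively, in $d$ points each. The other components are the *ovals*. Removing the three lines leaves the ovals and $3d$ open arcs. We call these $(d+1)(d+2)/2$ pieces the *branches*. Each of them lies in an open quadrant.

We use Harnack curves through the following representation. Let $\boldsymbol e_0=(0,0)$, $\boldsymbol e_1=(1,0)$, and $\boldsymbol e_2=(0,1)$. For positive $d\mathbb Z^2$-periodic functions $c_0,c_1,c_2$ on $\mathbb Z^2$, define

$$(K\psi)(\boldsymbol u)=\sum_{i=0}^2c_i(\boldsymbol u)\,\psi(\boldsymbol u+\boldsymbol e_i).\tag{2}$$

This is the Kasteleyn operator of the hexagonal lattice. A function $\psi$ on $\mathbb Z^2$ has *multipliers* $(x_1,x_2)$ if $\psi(\boldsymbol u+d\boldsymbol e_i)=x_i\psi(\boldsymbol u)$ for $i=1,2$. On these functions, $K$ acts as a $d^2\times d^2$ matrix $K(x_1,x_2)$. Kenyon and Okounkov (2006) proved that, after a possible change of the signs of the coordinates, every simple Harnack curve of degree $d$ has a defining polynomial of the form $\det K(x_1,x_2)$.

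## 3 Ancillary Constructions

We begin with the curves to which the method applies directly.

**Definition.** *A* planar walk *is a directed graph with vertex set $V\subseteq\mathbb R^2$ and positive edge weights $w(\boldsymbol u,\boldsymbol v)$ that satisfies the following conditions.*

1. *The graph and its weights are invariant under $\mathbb Z^2$, and the quotient graph is finite and strongly connected.*
2. *Drawn as straight segments, the edges meet only in common endpoints, except that two opposite edges may coincide.*

For $\boldsymbol p\in\mathbb R^2$, let $A(\boldsymbol p)$ be the matrix indexed by $V/\mathbb Z^2$ with entries

$$A(\boldsymbol p)_{[\boldsymbol u],[\boldsymbol v]}=\sum_{\boldsymbol v'\in[\boldsymbol v]}w(\boldsymbol u,\boldsymbol v')\exp(\boldsymbol p\cdot(\boldsymbol v'-\boldsymbol u)),$$

and let $\lambda(\boldsymbol p)$ be its Perron eigenvalue. This eigenvalue is simple, so $\lambda$ is analytic. It is also convex, because $\ln\lambda$ is the limit of the convex functions $N^{-1}\ln(\text{sum of the entries of }A(\boldsymbol p)^N)$.

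We call $C=\{\boldsymbol p:\lambda(\boldsymbol p)=1\}$ a *walk curve* if it has more than one point and contains no straight segment. In this case, convexity implies that $\lambda$ takes values below $1$ and that $\nabla\lambda\neq\boldsymbol 0$ on $C$. Hence $C$ is a connected, strictly convex, analytic curve with outer normal $\nabla\lambda$.

**Lemma 1.** *An integral exponential sum with $t$ terms does not alternate on $2t$ points of a walk curve.*

*Proof.* Let $F$ be as in (1), and suppose that it alternates on $\boldsymbol p_1,\dots,\boldsymbol p_l$. We show that $l\le2t-1$. By strict convexity, the normals $\nabla\lambda(\boldsymbol p_j)$ have distinct directions, which occur in the cyclic order $1,\dots,l$. Choose narrow closed cones $N_j$ around them that meet only at the origin.

Let $\varphi_j$ be a positive right eigenvector of $A(\boldsymbol p_j)$, and put $h_j(\boldsymbol v)=\varphi_j([\boldsymbol v])\exp(\boldsymbol p_j\cdot\boldsymbol v)$. Since $\lambda(\boldsymbol p_j)=1$, we have

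$$\sum_{\boldsymbol v}w(\boldsymbol u,\boldsymbol v)h_j(\boldsymbol v)=h_j(\boldsymbol u).\tag{3}$$

Thus, the numbers $w(\boldsymbol u,\boldsymbol v)h_j(\boldsymbol v)/h_j(\boldsymbol u)$ are the transition probabilities of a Markov chain on $V$, which we call the $j$-th chain. Let $\chi_j$ be the left Perron eigenvector with $\chi_j^\top\varphi_j=1$. The stationary distribution of the chain on $V/\mathbb Z^2$ is the componentwise product of $\chi_j$ and $\varphi_j$. Its mean step is therefore $\chi_j^\top\nabla A(\boldsymbol p_j)\varphi_j=\nabla\lambda(\boldsymbol p_j)$. By the ergodic theorem for finite chains, the position after $N$ steps, divided by $N$, converges almost surely to this nonzero vector.

Fix a vertex $\boldsymbol v_0$, and call the vertices $\boldsymbol s_i=\boldsymbol v_0+\boldsymbol b_i$ the *sources*. They satisfy

$$\sum_{i=1}^ta_ih_j(\boldsymbol s_i)=h_j(\boldsymbol v_0)F(\boldsymbol p_j).\tag{4}$$

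Let $D$ be a large open disc around the origin. A directed path is *admissible* if all its vertices, except possibly the last, lie in $D$. Its weight is the product of its edge weights. Let $G(\boldsymbol s,\boldsymbol v)$ be the total weight of the admissible paths from $\boldsymbol s$ to $\boldsymbol v$, where repeated vertices and length zero are allowed.

The number $G(\boldsymbol s,\boldsymbol v)h_j(\boldsymbol v)/h_j(\boldsymbol s)$ is the expected number of visits to $\boldsymbol v$ by the $j$-th chain, started at $\boldsymbol s$ and stopped at its first vertex outside $D$. It is finite, since the chain leaves the finite set $V\cap D$ almost surely. For $\boldsymbol v\notin D$, it is the probability of stopping at $\boldsymbol v$. Define

$$U(\boldsymbol v)=\sum_{i=1}^ta_iG(\boldsymbol s_i,\boldsymbol v).$$

As the radius of $D$ grows, the $j$-th chain stops in $N_j$ with probability tending to $1$. By (4),

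$$\sum_{\boldsymbol v\in N_j\setminus D}U(\boldsymbol v)h_j(\boldsymbol v)\;\longrightarrow\;h_j(\boldsymbol v_0)F(\boldsymbol p_j).$$

Hence, if $D$ is large, there is for each $j$ a vertex $\boldsymbol v_j\in N_j\setminus D$ at which $U$ has the sign of $F(\boldsymbol p_j)$.

We claim that some admissible path leads from a source to $\boldsymbol v_j$ such that $U$ has this sign at all its vertices. By symmetry, assume that $U(\boldsymbol v_j)>0$. Let $S$ be the set of vertices from which $\boldsymbol v_j$ is reached by an admissible path with $U>0$ throughout. Suppose that $S$ contains no source. Splitting off the last edge of each path gives, for $\boldsymbol z\in S$,

$$U(\boldsymbol z)=\sum_{\boldsymbol u\in V\cap D}U(\boldsymbol u)w(\boldsymbol u,\boldsymbol z)\le\sum_{\boldsymbol u\in S\cap D}U(\boldsymbol u)w(\boldsymbol u,\boldsymbol z),$$

because every $\boldsymbol u$ that contributes a positive term belongs to $S$. We multiply by $h_j(\boldsymbol z)$, sum over $S$, and apply (3) to obtain

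$$\sum_{\boldsymbol z\in S}U(\boldsymbol z)h_j(\boldsymbol z)\le\sum_{\boldsymbol u\in S\cap D}U(\boldsymbol u)h_j(\boldsymbol u).$$

But the left side exceeds the right side by $U(\boldsymbol v_j)h_j(\boldsymbol v_j)>0$. This proves the claim.

Choose such a path for each $j$, and cut it off where its last edge meets the boundary of $D$. Since edges have bounded length, for large $D$ the endpoints are distinct and lie on the boundary in the cyclic order $1,\dots,l$. Paths of opposite signs share no vertex, so by planarity they are disjoint.

Label $j$ with the connected component of the union of the paths that contains the $j$-th path. Every component contains a source, so there are at most $t$ labels. Consecutive labels differ, since all paths in a component have the same sign. Moreover, there is no subsequence $X,Y,X,Y$ with $X\ne Y$, since disjoint paths in a disc cannot join interlacing pairs of boundary points.

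Such a sequence has length at most $2t-1$ (Davenport and Schinzel, 1965). Indeed, the label whose first occurrence comes last occurs only once. We delete it, together with one of its neighbors if these are equal, and apply induction. $\square$

Next we construct walks for Harnack curves. The idea is to integrate the solutions of $K\psi=0$ against one fixed solution of the transposed equation. The resulting functions have a mean value property.

**Lemma 2.** *In logarithmic coordinates, every branch of a simple Harnack curve is a translate of a walk curve.*

*Proof.* Let the curve be defined by $P=\det K(x_1,x_2)$. The polynomial $P$ is irreducible of degree $d$, since the curve is nonsingular. A term in the expansion of the determinant that uses $m_1$ weights of type $c_1$ and $m_2$ weights of type $c_2$ is a multiple of $x_1^{m_1/d}x_2^{m_2/d}$. Hence, each of the monomials $1$, $x_1^d$, $x_2^d$ arises from exactly one term, and the Newton polygon of $P$ is a triangle.

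For the same reason, every diagonal cofactor has a nonzero constant term and degree less than $d$. It therefore has only finitely many zeros on the curve. Choose a point $(y_1,y_2)$ of the branch at which no diagonal cofactor vanishes.

The adjugate of $K(y_1,y_2)$ is the product of a right and a left null vector, so the left null vector has no zero component. It extends to a real, nowhere vanishing function $g$ on $\mathbb Z^2$ with multipliers $(1/y_1,1/y_2)$ such that the numbers

$$\alpha_i(\boldsymbol u)=c_i(\boldsymbol u-\boldsymbol e_i)\,g(\boldsymbol u-\boldsymbol e_i),\qquad i=0,1,2,$$

sum to zero for every $\boldsymbol u$. Consider the equations

$$\sum_{i=0}^2\alpha_i(\boldsymbol u)H(\boldsymbol u+\boldsymbol e_i)=0,\qquad\boldsymbol u\in\mathbb Z^2.\tag{5}$$

In each of them, exactly one coefficient differs in sign from the other two. We call the corresponding vertex of the triangle $T(\boldsymbol u)=\{\boldsymbol u,\boldsymbol u+\boldsymbol e_1,\boldsymbol u+\boldsymbol e_2\}$ its *pivot*. Equation (5) says that the value of $H$ at the pivot is a convex combination, with positive coefficients, of the other two values. The pivots and these coefficients are $d\mathbb Z^2$-periodic.

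A vertex $\boldsymbol v$ lies in the triangles $T(\boldsymbol v)$, $T(\boldsymbol v-\boldsymbol e_1)$, and $T(\boldsymbol v-\boldsymbol e_2)$. It is their pivot if and only if, respectively,

$$g(\boldsymbol v-\boldsymbol e_1)g(\boldsymbol v-\boldsymbol e_2)>0,\quad g(\boldsymbol v-\boldsymbol e_1)g(\boldsymbol v-\boldsymbol e_1-\boldsymbol e_2)>0,\quad g(\boldsymbol v-\boldsymbol e_2)g(\boldsymbol v-\boldsymbol e_1-\boldsymbol e_2)>0.$$

Among three nonzero reals, two have the same sign. Thus, every vertex is the pivot of at least one triangle. Modulo $d\mathbb Z^2$ there are as many triangles as vertices, so every vertex is the pivot of exactly one.

Draw edges from each vertex to the other two vertices of its triangle, weighted by the convex coefficients. These are edges of the triangular lattice, so they do not cross. We rescale the plane by $1/d$, choose a strongly connected component of the quotient graph that no edge leaves, and keep the vertices lying over it. The result is a planar walk with $\lambda(\boldsymbol 0)=1$.

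Put $Q(\boldsymbol p)=P(y_1e^{p_1},y_2e^{p_2})$. We show that

$$\lambda(\boldsymbol p)=1\quad\text{implies}\quad Q(\boldsymbol p)=0,\tag{6}$$

both for real $\boldsymbol p$ and for complex $\boldsymbol p$ near $\boldsymbol 0$, where $\lambda$ extends holomorphically. This is clear for $\boldsymbol p=\boldsymbol 0$, so let $\boldsymbol p\neq\boldsymbol 0$.

The matrix $A(\boldsymbol p)$ is a diagonal block of the analogous matrix for the whole graph, which is block triangular. So the latter has the eigenvalue $1$ as well. This yields a nonzero solution $H$ of (5) with multipliers $(e^{p_1},e^{p_2})$, and $H$ is not constant. With the differences $(\Delta_iH)(\boldsymbol u)=H(\boldsymbol u+\boldsymbol e_i)-H(\boldsymbol u)$, equation (5) reads $\alpha_1\Delta_1H+\alpha_2\Delta_2H=0$. Hence

$$\psi=\frac{\Delta_2H}{\alpha_1}=-\frac{\Delta_1H}{\alpha_2}$$

is a nonzero function with multipliers $(y_1e^{p_1},y_2e^{p_2})$. By (2) and the definition of the $\alpha_i$,

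$$g\cdot K\psi=\Delta_1(\alpha_1\psi)+\Delta_2(\alpha_2\psi)=\Delta_1\Delta_2H-\Delta_2\Delta_1H=0.$$

This proves (6).

A holomorphic function of two variables has no isolated zeros. By (6), the zeros of $\lambda-1$ therefore accumulate at $\boldsymbol 0$ within the nonsingular complex curve $Q=0$. So $\lambda=1$ on a neighborhood of $\boldsymbol 0$ in this curve and, by analytic continuation, on the whole real component $\Gamma$ of $Q=0$ through $\boldsymbol 0$.

Finally, $Q$ does not vanish on a segment. Otherwise it would vanish on a line. But a nonzero linear form attains its maximum or its minimum on the Newton triangle at a single vertex, and the corresponding term of $Q$ dominates at one end of the line. Thus $\{\lambda=1\}$ is a walk curve. It is connected, contains $\Gamma$, and is contained in $\{Q=0\}$, so it equals $\Gamma$. $\square$

## 4 Exact Bounds for Harnack Curves and Ellipses

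The two lemmas yield the main result. Its bound for a single branch depends neither on the degree of the polynomial nor on the degree of the curve.

**Theorem 3.** *Let $C$ be a simple Harnack curve of degree $d$, and let $f$ be a real polynomial with $t$ monomials that does not vanish identically on $C$. Then $f$ has at most $2t-2$ zeros on each branch of $C$, and at most $(d+1)(d+2)(t-1)$ zeros on $C\cap(\mathbb R\setminus\{0\})^2$. The bound $2t-2$ is attained for every branch and every $t$.*

*Proof.* Fix a branch and write $f$ as an integral exponential sum $F$. A translation of the logarithmic coordinates changes only the coefficients. So by Lemmas 1 and 2, no integral sum with $t$ terms alternates on $2t$ points of the branch. Such a sum therefore changes sign at no more than $2t-2$ zeros. For an oval, we use here that the number of sign changes is even.

Since $C$ is irreducible, the zeros of $F$ on the branch are isolated. Consider finitely many of them. Suppose that $F$ changes sign at $z_0$ of these, has a local minimum at $z_+$, and has a local maximum at $z_-$. Replacing $F$ by $-F$ if necessary, assume that $z_+\ge z_-$. For small $\varepsilon>0$, the sum $F-\varepsilon\exp(\boldsymbol b_1\cdot\boldsymbol p)$ has $t$ terms and at least $z_0+2z_+$ sign changes. Hence

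$$z_0+z_++z_-\le z_0+2z_+\le2t-2.\tag{7}$$

Summing over the $(d+1)(d+2)/2$ branches gives the total.

For sharpness, choose points $\boldsymbol p_1,\dots,\boldsymbol p_{t-1}$ of the branch that have integer outer normal vectors $\boldsymbol b_1,\dots,\boldsymbol b_{t-1}$. By strict convexity, the sum

$$-\frac12+\sum_j\exp\bigl(N\boldsymbol b_j\cdot(\boldsymbol p-\boldsymbol p_j)\bigr)\tag{8}$$

is positive at these points and tends to $-1/2$ at every other point of the branch as the integer $N$ grows. So it has $2t-2$ zeros for large $N$. Multiplication by a monomial removes any negative exponents. $\square$

Real exponents are obtained by letting the mesh of the lattice tend to zero. The walk curve then turns into a circle.

**Theorem 4.** *An exponential sum with $t$ terms has at most $2t-2$ zeros on every ellipse.*

*Proof.* Invertible affine maps preserve exponential sums, so it suffices to consider the unit circle. First, $F$ does not vanish identically there. To see this, choose $\theta$ such that the numbers $\beta_i=\boldsymbol b_i\cdot(\cos\theta,\sin\theta)$ are distinct. At $z=\theta+\mathrm i\tau$, the $i$-th term of the entire function $F(\cos z,\sin z)$ has modulus $|a_i|\exp(\beta_i\cosh\tau)$. So one term dominates for large $\tau$.

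Suppose that $F$ alternates on points $\boldsymbol p_1,\dots,\boldsymbol p_{2t}$ of the circle. Consider the planar walk on $\mathbb Z^2$ whose four unit steps have weight $1/(4+\varepsilon^2)$ each. Its walk curve is

$$2\cosh q_1+2\cosh q_2=4+\varepsilon^2.$$

The ray through $\boldsymbol p_j$ meets this curve in a point $\boldsymbol q_j$, and $\boldsymbol q_j/\varepsilon\to\boldsymbol p_j$ as $\varepsilon\to0$. Choose integer vectors $\boldsymbol m_i$ with $\varepsilon\boldsymbol m_i\to\boldsymbol b_i$. Then $\sum_ia_i\exp(\boldsymbol m_i\cdot\boldsymbol q_j)\to F(\boldsymbol p_j)$, which contradicts Lemma 1 for small $\varepsilon$. The bound on the number of zeros now follows as in (7). $\square$

We can now answer the question of the introduction for $n=2$.

**Corollary 5.** *Let $k\ge1$. The Gaussian RBF network with $k$ units, with or without uniform width, has VC dimension exactly $2k+1$ on every circle. The higher-order neuron with $k$ monomials in two variables has VC dimension exactly $2k+1$ on every oval of a simple Harnack curve, and on $\{(e^{p_1},e^{p_2}):\boldsymbol p\in E\}$ for every ellipse $E$.*

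*Proof.* Suppose that $2k+2$ points are shattered, and take a function that classifies them alternately. After a slight increase of the bias, it is nonzero at all these points. It then has at least $2k+2$ zeros on the closed curve, but at most $k+1$ terms. This contradicts Theorem 3 or Theorem 4.

The lower bound for the network is Theorem 3 of Schmitt (2005), and the same idea serves for the neuron. Choose $2k+1$ points that, in logarithmic coordinates, have positive integer outer normal vectors. In every dichotomy, one class has at most $k$ points. The sum (8), taken over this class, separates it from the other class for large $N$. Hence this sum or its negative induces the dichotomy. $\square$

## 5 Comparison with Other Curves and Spheres

For integer exponents, Theorem 3 provides curves of all degrees. For real exponents, the converse of Theorem 4 holds, and four terms suffice to recognize an ellipse.

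**Theorem 6.** *Let $C$ be a $C^\infty$ closed convex plane curve of positive curvature that is not an ellipse. Then some exponential sum with at most four terms has at least seven zeros on $C$. Moreover, unless one of the sums with at most four terms vanishes on all of $C$, these sums shatter eight points of $C$.*

*Proof.* We use the following facts from affine geometry (see Nomizu and Sasaki, 1994). A curve of nonzero curvature has a parametrization $\gamma(s)$ with $\det(\gamma',\gamma'')=1$. Its affine curvature $\kappa$ is defined by $\gamma'''=-\kappa\gamma'$. It is a positive constant exactly for ellipses, and equals $r^{-4/3}$ for a circle of radius $r$. At a point with $\kappa>0$, the pair

$$I=(I_1,I_2)=(\kappa'/\kappa^{3/2},\,\kappa''/\kappa^2)$$

is invariant under orientation-preserving affine maps. Scaling to $\kappa=1$ and taking $\gamma',\gamma''$ as coordinate vectors brings the curve into the normal form

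$$y=\frac{x^2}2+\frac{x^4}8+\frac{I_1}{40}x^5+\left(\frac1{16}+\frac{I_2}{240}\right)x^6+O(x^7).\tag{9}$$

Consider pairs that consist of a sum with at most four terms and a nonsingular point of its zero set. We call a value *attainable* if $I$ maps some smooth two-parameter family of such pairs diffeomorphically onto a neighborhood of this value.

First, every value $(0,I_2)$ with $I_2\neq0$ is attainable. Put $c=-I_2/15$. For $\mu>0$, the analytic function $\cosh\sqrt{\mu(2y-y^2+cy^3)}$ has at $y=0$ the derivatives

$$m_0=1,\qquad m_1=\mu,\qquad m_2=-\mu+O(\mu^2),\qquad m_3=3c\mu+O(\mu^2).$$

For small $\mu$, the equations $m_2=am_1+bm_0$ and $m_3=am_2+bm_1$ have a unique solution, and $(a,b)\to(-3c,0)$ as $\mu\to0$. Fix $\mu$ so small that $z^2=az+b$ has distinct real roots $\alpha,\beta$. Then there are real $A,B$ with $m_j=A\alpha^j+B\beta^j$ for $j=0,\dots,3$. Near the origin, the curve

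$$\cosh(\sqrt\mu\,x)=Ae^{\alpha y}+Be^{\beta y}$$

is nonsingular and satisfies $x^2=2y-y^2+cy^3+O(y^4)$. This is (9) with $I=(0,-15c)$. Varying $c$ changes only $I_2$, while moving the point along the curve changes $I_1$ at the nonzero rate $I_2$. So the Jacobian does not vanish.

Second, every sufficiently small nonzero value is attainable. In polar coordinates, consider the curve

$$\sum_{j=0}^2\exp\bigl(\varepsilon r\cos(\theta-2\pi j/3)\bigr)=3+\frac{3\varepsilon^2}4.$$

Expansion gives $r=1-(\varepsilon/12)\cos3\theta+O(\varepsilon^2)$, a smooth function of $(\varepsilon,\theta)$. The linearization of $\kappa$ at the unit circle, with respect to $r(\theta)$, is a differential operator of order at most four with constant coefficients. It annihilates $\cos\theta$, $\sin\theta$, $\cos2\theta$, and $\sin2\theta$, which come from area-preserving affine maps, and it sends $1$ to $-4/3$. So it equals $-(\partial_\theta^2+1)(\partial_\theta^2+4)/3$. It follows that $\kappa=1+(10/9)\varepsilon\cos3\theta+O(\varepsilon^2)$ and

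$$I=-\frac{10}3\,\varepsilon\,(\sin3\theta,\;3\cos3\theta)+O(\varepsilon^2).$$

For small $\varepsilon>0$, the Jacobian with respect to $(\varepsilon,\theta)$ is nonzero, and the loop $\theta\mapsto I$ winds three times around the origin. The loops shrink to the origin as $\varepsilon\to0$, so they cover a punctured neighborhood of it.

Next, $C$ has a point at which $I$ is attainable. Integration by parts gives $\oint\kappa\|\gamma'\|^2ds=\oint\|\gamma''\|^2ds>0$, so the maximum of $\kappa$ is positive. As $C$ is not an ellipse, the set where this maximum is taken has a boundary point. There, $I_1=0$. If $I_2\neq0$, the first case applies. Otherwise $I$ vanishes at this point but not identically near it, and the second case applies at a nearby point.

Near the point so found, write $C$ as a graph $y=\phi(x)$, with the point at $x=0$. Let $q_0$ be the Taylor polynomial of $\phi$ of order six. For every polynomial $q$ of degree at most six near $q_0$, take the member of the two-parameter family that has the same invariant as the graph of $q$ at $x=0$. By (9), an affine image of this member is a sum $F_q$ whose zero set is locally a graph $y=\phi_q(x)$ with $\phi_q=q+O(x^7)$. It depends smoothly on $q$.

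Fix a small closed ball around $q_0$, and choose seven distinct nodes close to $0$. Map $q$ to the polynomial that interpolates $\phi_q-\phi$ at the nodes. As the nodes tend to $0$, this map converges uniformly on the ball to $q\mapsto q-q_0$. By Brouwer degree, its image eventually contains a neighborhood of zero. Thus $\phi_q-\phi$ can be given any sufficiently small values at the nodes. Choosing them all zero yields seven zeros of $F_q$ on $C$. Other choices yield all sign patterns at these seven points.

If $F_{q_0}$ is nonzero at some point of $C$, we take the ball so small that all $F_q$ have the same sign there. The functions $\pm F_q$ then shatter eight points. $\square$

Finally, we turn to hyperspheres in $\mathbb R^n$ with $n\ge3$. For $n\ge5$, a superlinear bound can be had from balls alone, by projecting onto the sphere the construction of Csikós et al. (2019) for unions of half-spaces in $\mathbb R^{n-1}$. For $n=3$ this is impossible, since unions of $k$ half-spaces in $\mathbb R^3$ have VC dimension $O(k)$ (Dobkin and Gunopulos, 1995). Units of opposite signs overcome this limit.

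**Theorem 7.** *For every $n\ge3$, the Gaussian RBF network with $k$ units of uniform width has VC dimension $\Omega(k\log\log k)$ on every hypersphere in $\mathbb R^n$.*

*Proof.* It suffices to treat $n=3$. For a finite set $X\subseteq[0,1)^2$, call the intersection of $X$ with a rectangle $[j2^{-h},(j+1)2^{-h})\times[a,b]$, where $j,h\ge0$ are integers, a *trace of level $h$*. Pach and Tardos (2013, Lemma 3.1 of the arXiv version) proved the following. For large $m$ and $r=\lceil(\log_2\log_2m)/5\rceil$, there is a set $X$ of $m$ points with distinct coordinates such that every subset of at least $m/2$ points contains a trace of at least $r$ points.

Let $m$ be a multiple of four. Removing traces greedily, we find in every subset of $3m/4$ points a union of at most $\lceil m/(4r)\rceil$ traces that has at least $m/4$ points. Any one such union lies in at most a fraction $(3/4)^{m/4}$ of these subsets. So there are at least $(4/3)^{m/4}$ different unions. By Sauer's lemma (see Anthony and Bartlett, 1999), they shatter at least $cm$ points, where $c>0$ is an absolute constant.

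Put $\delta=1/(8m^2)$. Represent a point of $X$ by $(u,v)$, where $v\in\{1,\dots,m\}$ is the rank of its second coordinate, and $u=\sum_id_i\delta^i$ for the binary expansion $0.d_1d_2\ldots$ of its first coordinate. Take $r$ copies of this set, shifted in $u$ by $0,\dots,r-1$. Two points of one copy that share the first $h$ digits differ in $u$ by at most $2\delta^{h+1}$. Any other two points differ in $u$ by at least $\delta^h/2$.

Given a nonempty trace of level $h$ in one copy, let $u_0$ be the $u$-coordinate of one of its points, and let $v_1,v_2$ be its extreme ranks. The function

$$\frac12-(v-v_1)(v-v_2)-\frac{(u-u_0)^2}{\delta^{2h+1}}$$

is positive on the trace and negative on all other points of all copies. It has the form $\ell(u,v,u^2)-v^2$ with $\ell$ affine. Moreover, $v^2=\max_{1\le j\le m}(2jv-j^2)$ at all points. Hence, for any collection of traces and large $N$, the sum

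$$\sum_\ell\exp\bigl(N\ell(u,v,z)\bigr)-\sum_{j=1}^m\exp\bigl(N(2jv-j^2)\bigr),$$

evaluated at $z=u^2$, is positive on the union of the traces and negative on the other points. So exponential sums with at most $r\lceil m/(4r)\rceil+m\le2m$ terms shatter at least $crm$ points of the surface $z=u^2$.

Only finitely many strict inequalities are involved. For small $\eta>0$, they remain valid when the points are moved slightly onto the ellipsoid $z=u^2+\eta(v^2+z^2)$. An affine map takes this ellipsoid to the given sphere, which we may assume to be centered at the origin. There, $\exp(\boldsymbol b\cdot\boldsymbol p)$ is a positive multiple of the Gaussian with width $\sigma$ and center $\sigma^2\boldsymbol b/2$. Choosing $m=4\lfloor k/8\rfloor$ completes the proof. $\square$

## 6 Conclusion

We have determined when the bound $nk+1$ describes the capabilities of Gaussian RBF networks on a hypersphere: It is exact for $n=2$, and it has the wrong order of growth in $k$ for every $n\ge3$. The exact result reflects the planarity of a walk in the space of exponents. With integer exponents, this walk may live on any periodic planar graph, which gives a sharp bound of Descartes type on all simple Harnack curves. With real exponents, the ellipses are the only smooth closed convex curves of positive curvature on which the bound survives.

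Our upper bounds concern inputs on curves. They do not settle whether the VC dimension of higher-order neurons in two variables is linear in $k$ on the whole plane. The precise order of growth on the two-dimensional sphere also remains open, as does the question whether every closed curve that obeys the bound $2t-2$ for integer exponents is a limit of walk curves.

## References

Anthony, M. and Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, Cambridge.

Avendaño, M. (2009). The number of roots of a lacunary bivariate polynomial on a line. *Journal of Symbolic Computation*, 44:1280–1284.

Binyamini, G., Kiro, A., Logunov, A., Novikov, D., and Zakharov, D. (2026). Estimating the number of real zeros of linear combinations of radicals of polynomials. arXiv:2609.02871.

Csikós, M., Mustafa, N. H., and Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20(81):1–8.

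Davenport, H. and Schinzel, A. (1965). A combinatorial problem connected with differential equations. *American Journal of Mathematics*, 87:684–694.

Dobkin, D. P. and Gunopulos, D. (1995). Concept learning with geometric hypotheses. In *Proceedings of the 8th Annual Conference on Computational Learning Theory*, pages 329–336.

Duan, X. (2026). Critical points of line restrictions of signed point-charge potentials. arXiv:2608.28376.

Fomin, S. (2001). Loop-erased walks and total positivity. *Transactions of the American Mathematical Society*, 353:3563–3583.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. In *Proceedings of the 42nd ACM Symposium on Theory of Computing*, pages 553–562.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics*, 9:1141–1164.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

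Kenyon, R. and Okounkov, A. (2006). Planar dimers and Harnack curves. *Duke Mathematical Journal*, 131:499–524.

Kenyon, R. and Sheffield, S. (2004). Dimers, tilings and trees. *Journal of Combinatorial Theory, Series B*, 92:295–317.

Koiran, P., Portier, N., and Tavenas, S. (2015a). On the intersection of a sparse curve and a low-degree curve: A polynomial version of the lost theorem. *Discrete & Computational Geometry*, 53:48–63.

Koiran, P., Portier, N., and Tavenas, S. (2015b). A Wronskian approach to the real τ-conjecture. *Journal of Symbolic Computation*, 68:195–214.

Mikhalkin, G. (2000). Real algebraic curves, the moment map and amoebas. *Annals of Mathematics*, 151:309–326.

Ney, P. and Spitzer, F. (1966). The Martin boundary for random walk. *Transactions of the American Mathematical Society*, 121:116–132.

Nomizu, K. and Sasaki, T. (1994). *Affine Differential Geometry*. Cambridge University Press, Cambridge.

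Pach, J. and Tardos, G. (2013). Tight lower bounds for the size of epsilon-nets. *Journal of the American Mathematical Society*, 26:645–658. arXiv:1012.1240.

Schmitt, M. (2005). On the capabilities of higher-order neurons: A radial basis function approach. *Neural Computation*, 17:715–729.
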